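# Generalization Rates of ResNet with Stochastic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Depth (SD) trains a residual network by skipping blocks at random. Existing theory describes the penalty and the noise that this creates, but does not say whether the test error improves or which survival probabilities are best. We answer both questions for infinitely wide ReLU Stable ResNets, with no Taylor expansion in the mask and with constants independent of the depth. Consider regression of a smooth function from $n$ noisy samples on the sphere $\mathbb S^d$, with optimal early stopping and predictions averaged over masks. The error of a deep network has exact order $n^{-3/(d+3)}$ without SD, $n^{-4/(d+4)}$ with the linear mode, and $n^{-5/(d+5)}$ with the uniform mode. Under a fixed training budget, the best possible order is $n^{-7/(d+7)}$. It is attained by survival probabilities that increase with depth.

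## 1 Introduction

Stochastic Depth [Huang et al., 2016] keeps the $l$-th block of a ResNet with probability $p_l$ at each training step. The vector $\boldsymbol p=(p_l)_{l\le L}$ is called the *mode*. Hayou and Ayed [2021] expanded the SD loss to second order in the mask. At initialization, the resulting penalty is on average proportional to $\sum_l p_l(1-p_l)$, so the uniform mode maximizes it under a budget. They used this to propose guidelines for choosing $\boldsymbol p$, and left open the role of the higher order terms.

The size of a penalty does not determine the test error. In this paper we compute the test error itself, in the same architecture and the same infinite width limit. The benchmark is a result of Chen et al. [2024]: a wide fully connected ReLU network with standard random initialization learns at the rate $n^{-3/(d+3)}$, however smooth the target is. We show that SD improves this exponent. Our contributions are the following.

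- We attach an *order* $\theta$ to a mode, and prove that SD adds exactly $\theta$ derivatives to the function space of the network at frequencies up to $\sqrt L$ (Theorem 1).
- We determine the generalization error up to constants, jointly in the sample size and the depth (Theorem 2).
- We find the best error over all modes with a given budget, and a mode that attains it (Theorem 3).

| Mode | $p_l$ | $\theta$ | Error when $L\ge n^{2/(d+3)}$ |
|---|---|---|---|
| No SD | $1$ | $0$ | $n^{-3/(d+3)}$ |
| Linear | $1-(1-p_L)\,l/L$ | $1/2$ | $n^{-4/(d+4)}$ |
| Uniform | $p_L$ | $1$ | $n^{-5/(d+5)}$ |
| Reversed linear | $\min(1,a\,l/L)$ | $3/2$ | $n^{-6/(d+6)}$ |
| Best possible | Eq. (7) | $2$ (effective) | $n^{-7/(d+7)}$ |

## 2 Wide networks with Stochastic Depth

Inputs lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge3$. We use the Stable ResNet [Hayou et al., 2021] of width $N$ and depth $L$, with $\phi=\mathrm{ReLU}$:

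$$
y_0=W_0x,\qquad y_l=y_{l-1}+\delta_l\sqrt{\tfrac{2}{NL}}\,W_l\,\phi(y_{l-1}),\qquad f(x;\delta)=\tfrac1{\sqrt N}W_{out}\,y_L. \tag{1}
$$

All weights are initially independent standard Gaussians. The law of the mask $\delta$ is $\mu=\bigotimes_l\mathrm{Bernoulli}(p_l)$.

**Training budget.** The budget is the mean depth $\bar L=\sum_lp_l$. Modes are deterministic, and we always assume $\bar L\ge bL$ for a fixed $b>0$.

**Data.** The inputs $x_1,\dots,x_n$ are independent with uniform law $\rho$. The labels are $z_i=f^*(x_i)+\xi_i$, where the $\xi_i$ are i.i.d., centred, independent of the inputs, and of variance $\sigma^2>0$. The target $f^*$ lies in the Sobolev space $H^{(d+5)/2}(\mathbb S^d)$.

**Training.** Each iteration draws a new mask and takes a gradient step of size $\eta$, in all the weights, on $\frac1{2n}\sum_i(f(x_i;\delta)-z_i)^2$. The infinite width limit involves the covariance $Q(x\cdot x';\delta,\delta')$ and the Neural Tangent Kernel $\Theta(x\cdot x';\delta,\delta')$ of two subnetworks. Both are given in Appendix A0.

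**Proposition 1 (Limiting dynamics).** *Fix $L$, the data and $t$. Let $N\to\infty$ and then $\eta\to0$. After $\lfloor t/\eta\rfloor$ steps, the network converges in finite-dimensional distributions to the solution of*

$$
\partial_tf_t(x;\delta)=-\frac1n\sum_{i=1}^n\mathbb E_{\delta'}\big[\Theta(x\cdot x_i;\delta,\delta')\,(f_t(x_i;\delta')-z_i)\big],\qquad f_0\sim\mathcal{GP}(0,Q). \tag{2}
$$

Equation (2) couples all $2^L$ subnetworks and contains the SD penalty to every order. We predict with their ensemble $\bar f_t(x)=\mathbb E_\delta f_t(x;\delta)$. Its generalization error, averaged over the data and the initialization, is

$$
\mathcal R_{\boldsymbol p}(t)=\mathbb E\,\|\bar f_t-f^*\|^2_{L^2(\rho)}.
$$

**Notation.** The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$, $b$, $\sigma$, the Sobolev norm of $f^*$, and the fixed parameters of a statement. They never depend on $n$, $L$, the frequency $k$ or the time $t$. We take $n$ and $L$ larger than such a constant. Unmarked norms and inner products are those of $L^2(\mu)$ or $L^2(\rho\otimes\mu)$, and $\mathbf 1$ is the constant function of the mask.

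## 3 Effect of Stochastic Depth on the spectrum

Our estimates depend on the mode through the function

$$
\tau(R)=\frac1L\sum_{l=1}^Lp_l^2\,e^{-RV_l},\qquad V_l=\frac1L\sum_{j<l}p_j(1-p_j). \tag{3}
$$

The intuition is as follows. Two independent masks disagree on $2LV_l$ of the blocks before $l$, on average. Each disagreement lowers the correlation of the pre-activations by about $1/L$. This blurs the kink of the ReLU in block $l$ at the angular scale $\sqrt{V_l}$. Thus $\tau(k^2)$ measures the weight of the blocks that still resolve frequency $k$.

We say that a mode has **order** $\theta$ if $p_l$ is monotone in $l$ and $\tau(R)\asymp R^{-\theta}$ for $1\le R\le L$, uniformly in $L$.

**Lemma 1 (Orders of the usual modes).** *The mode $p_l=1$ has order $0$. The linear mode with fixed $p_L\in[0,1)$ has order $1/2$. The uniform mode with fixed $p_L\in(0,1)$ has order $1$. For fixed $a,\gamma>0$, the mode $p_l=\min(1,a(l/L)^\gamma)$ has order $2-1/(1+\gamma)$.*

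Let $(Y_{kj})_{j\le m_k}$ be orthonormal spherical harmonics of degree $k$, where $m_k\asymp(1+k)^{d-1}$. By rotation invariance,

$$
\Theta=\sum_{k,j}T_k(\delta,\delta')\,Y_{kj}(x)Y_{kj}(x'),\qquad Q=\sum_{k,j}C_k(\delta,\delta')\,Y_{kj}(x)Y_{kj}(x'). \tag{4}
$$

We view $T_k$ and $C_k$ as integral operators on $L^2(\mu)$.

**Theorem 1 (The mode sets the smoothness).** *If $\boldsymbol p$ has order $\theta\in[0,2)$, then for all $k\ge1$,*

$$
\|T_k\|\asymp\langle\mathbf 1,T_k\mathbf 1\rangle\asymp\frac{k^{-d-1}}{(k^2\wedge L)^{\theta}},\qquad \|C_k\|\asymp\langle\mathbf 1,C_k\mathbf 1\rangle\asymp\frac{k^{-d-3}}{(k^2\wedge L)^{\theta}}.
$$

The numbers $\langle\mathbf 1,T_k\mathbf 1\rangle$ are the eigenvalues of the tangent kernel of the ensemble. On the frequencies $1\le k\le\sqrt L$, its reproducing kernel norm is therefore equivalent to the norm of $H^{(d+1)/2+\theta}$. The estimate on $C_k$ says that SD divides the variance of the initial function at frequency $k$ by $(k^2\wedge L)^\theta$, as an average of that many independent networks would.

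## 4 Generalization effect of Stochastic Depth

Given $\theta\in[0,2]$, define $K$, $R_*$ and $t_*$ by

$$
n=K^{d+3}(K^2\wedge L)^\theta,\qquad R_*=K^2\wedge L,\qquad t_*=n/K^2. \tag{5}
$$

The corresponding rate is

$$
\varepsilon_\theta:=\frac{K^d}{n}=\max\Big\{n^{-\frac{3+2\theta}{d+3+2\theta}},\ \ L^{-\frac{\theta d}{d+3}}\,n^{-\frac3{d+3}}\Big\}. \tag{6}
$$

**Theorem 2 (Exact generalization rate).** *Fix $A\ge1$ and let $L\ge(\log n)^2$. If $\boldsymbol p$ has order $\theta\in[1/2,2)$, then*

$$
\inf_{0\le t\le n^A}\mathcal R_{\boldsymbol p}(t)\asymp\mathcal R_{\boldsymbol p}(t_*)\asymp\varepsilon_\theta.
$$

*Without SD, $\inf_{t\ge0}\mathcal R(t)\asymp n^{-3/(d+3)}$.*

Without SD, neither depth nor early stopping improves the rate. With SD, the error falls as a power of the depth until $L\asymp n^{2/(d+3+2\theta)}$, and then saturates. The uniform mode beats the linear mode, which beats ordinary training. Hayou and Ayed [2021] observed the same ranking with ResNet110 at $\bar L/L=0.8$.

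**The order of the layers matters.** The modes $p_l=1-l/L$ and $p_l=l/L$ have the same value of $\sum_lp_l(1-p_l)$, and hence the same average second order penalty at initialization. Their rates at large depth are $n^{-4/(d+4)}$ and $n^{-6/(d+6)}$. That penalty therefore cannot rank modes by test error.

## 5 The optimal mode under a budget

Fix $b\in(0,1)$ and take $\theta=2$ in (5). We define the *inverse-square mode* by

$$
p_l=\frac1{R_*\Delta_l^2},\qquad\Delta_l=\max\{\zeta-l/L,\ R_*^{-1/2}\}. \tag{7}
$$

Its budget decreases continuously from $L$ to $0$ as $\zeta$ runs over $[0,\infty)$. We choose $\zeta$ so that $\bar L=bL$. This mode always keeps the last blocks and rarely uses the first ones.

**Theorem 3 (Optimal mode).** *Fix $A\ge1$ and $b\in(0,1)$, and let $L\ge(\log n)^2$.*

1. *Every mode with budget $bL$, monotone or not, satisfies $\inf_{t\le n^A}\mathcal R_{\boldsymbol p}(t)\gtrsim\varepsilon_2$.*
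2. *The inverse-square mode satisfies $\mathcal R_{\boldsymbol p}(t_*)\lesssim\varepsilon_2$.*
3. *Fix $p_{\min}>0$. Every mode with all $p_l\ge p_{\min}$ satisfies $\inf_{t\le n^A}\mathcal R_{\boldsymbol p}(t)\gtrsim\varepsilon_1/(\log n)^2$.*

Part 3 justifies the uniform mode: up to logarithms, it is optimal among modes bounded away from zero. Parts 1 and 2 show that it is not optimal among all modes, for any $b$. A block with small $p_l$ adds about $p_l/L$ to the blur of every later block, while its own kink has weight only $p_l^2/L$. Rarely used early blocks thus act as almost pure noise injection.

## 6 Related work

Bietti and Bach [2021] and Belfer et al. [2021] showed that neither depth nor skip connections change the eigenvalue decay of ReLU tangent kernels. Holzmüller and Schölpple [2025] determined how this decay depends on the activation. Theorem 1 changes it with the activation fixed. The closest statistical result is that of Chen et al. [2024], who traced the rate $n^{-3/(d+3)}$ to the roughness of the initial function. Our statement without SD is a depth-uniform ResNet counterpart of theirs. That ensembling reduces the variance due to initialization is well known [Geiger et al., 2020].

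Schoenholz et al. [2017] observed that independent Dropout masks push correlations away from $1$. Sun et al. [2018] and Wang et al. [2019] interpreted noise in ResNets as a smoothing diffusion. Fernandez Sarmiento [2026] argued for placing Dropout near the input, using a propagation heuristic and experiments. Maass and Chizat [2026] proved that the forward noise of SD vanishes when blocks are scaled by $1/L$, and noted that this fails in the kernel regime. To our knowledge, no earlier work gives generalization rates for SD or optimizes them over modes.

We use power series of compositional kernels as in Daniely et al. [2016], and the integral operator method of Caponnetto and De Vito [2007]. Proposition 1 is the usual linearization argument [Jacot et al., 2018; Lee et al., 2019].

## 7 Limitations and extensions

Our results concern the kernel regime, with uniform inputs and linear input and output layers. The ranking of modes may differ under feature learning.

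We analyze the ensemble $\bar f_t$. Estimating it from $M$ sampled masks adds $O(1/M)$ to the error at time $t_*$. We make no claim about the common shortcut of a single pass with $\delta$ replaced by $\boldsymbol p$.

The gain in Theorem 2 comes from smoothing the random initial function. A mirrored initialization removes that function altogether [Chen et al., 2024], so the comparison is specific to standard initialization. The estimate on $T_k$ in Theorem 1 does not depend on this choice.

Finally, the lower bounds with SD cover polynomial training times and deterministic modes. SenseMode depends on the weights and the data, so the Budget hypothesis of Hayou and Ayed [2021] is not settled here.

# Appendix

## A0 Signal propagation with two masks

### A0.1 The kernels

Write $h=1/L$, $u=x\cdot x'$ and $|\delta|_l=\delta_1+\dots+\delta_l$. Let $q_l=(1+h)^{|\delta|_l}\in[1,e]$, and define $q_l'$ likewise from $\delta'$. The ReLU correlation function is

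$$
\kappa(y)=\tfrac y2+\tfrac1\pi\big(\sqrt{1-y^2}+y\arcsin y\big)=\sum_{r\ge0}\kappa_ry^r.
$$

We have $\kappa''(y)=\pi^{-1}(1-y^2)^{-1/2}$. Hence all $\kappa_r\ge0$, and $\kappa_r\asymp r^{-5/2}$ for even $r\ge2$. On $[0,1)$ we have $y\le\kappa(y)\le1$ and $0\le\kappa'\le1$. For $2\le i\le6$ we have $\kappa^{(i)}(y)\lesssim(1-y)^{3/2-i}$, with a matching lower bound for $i=6$.

Set $Q_0=\Lambda_0=u$ and $c_l=Q_l/\sqrt{q_lq_l'}$, with

$$
\begin{aligned}
Q_l&=Q_{l-1}+h\delta_l\delta_l'\sqrt{q_{l-1}q'_{l-1}}\;\kappa(c_{l-1}),\\
\Lambda_l&=\big(1+h\delta_l\delta'_l\,\kappa'(c_{l-1})\big)\Lambda_{l-1}+Q_l-Q_{l-1}.
\end{aligned}
$$

The kernels of (1) are $Q=Q_L$ and $\Theta=Q_L+\Lambda_L$. Both are bounded by $3e$.

### A0.2 Power series

We write $F^{[r]}$ for the coefficient of $u^r$ in $F$, and $\psi^{\otimes2}$ for the kernel $\psi(\delta)\psi(\delta')$. The symbol $\succeq$ denotes the positive semidefinite order. Put $\omega_r=(1+h)^{(1-r)/2}$ and $\chi_{j,r}(\delta)=\delta_j\,\omega_r^{|\delta|_{j-1}}$. Expanding $\kappa$ gives

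$$
Q_l=u+h\sum_{j\le l}\sum_{r\ge0}\kappa_r\,\chi_{j,r}^{\otimes2}\,(Q_{j-1})^r, \tag{A1}
$$

where products of kernels are entrywise.

Call a series in $u$ *positive* if each coefficient is a positive semidefinite kernel with nonnegative entries. Sums and products of positive series are positive, by the Schur product theorem. By induction, every term of (A1) is positive. Since $\partial_uQ_l=(1+h\delta_l\delta'_l\kappa'(c_{l-1}))\,\partial_uQ_{l-1}$, the series $\Lambda_l-u\,\partial_uQ_l$ is also positive by induction. Therefore

$$
\Theta^{[r]}\succeq(1+r)\,Q^{[r]}. \tag{A2}
$$

The Funk–Hecke formula gives $T_k=\sum_r\lambda_k(r)\Theta^{[r]}$ and $C_k=\sum_r\lambda_k(r)Q^{[r]}$. Here $\lambda_k(r)=0$ unless $r-k$ is even and nonnegative, in which case

$$
\lambda_k(r)=\frac{\Gamma(\frac{d+1}2)\;r!}{2^r\,(\frac{r-k}2)!\;\Gamma(\frac{r+k+d+1}2)}\asymp(1+r)^{-\frac{d-1}2}\,2^{-r}\binom r{(r-k)/2}.
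$$

The standard estimates for binomial probabilities give, for $r\ge1$,

$$
\lambda_k(r)\lesssim r^{-d/2}e^{-ck^2/r},\qquad\lambda_k(r)\gtrsim r^{-d/2}\ \text{ if }r\ge k^2\text{ and }r-k\text{ is even}. \tag{A3}
$$

## A1 Proofs

### A1.1 Proof of Proposition 1

Fix finitely many inputs, including the training inputs, and consider all masks. We use the following consequences of Yang [2019, 2020], at initialization and as $N\to\infty$.

- The outputs converge in law to $\mathcal{GP}(0,Q)$.
- The Gram matrix of their weight gradients converges to $\Theta$.
- The empirical law of the coordinates of $y_l$ converges to $\mathcal N(0,q_l)$.
- The vectors $g_l=\sqrt N\,\nabla_{y_l}f$ and $\tilde g_l=N^{-1/2}W_l^\top g_l$ have bounded empirical fourth moments.

Perturb the weights within a Euclidean ball of fixed radius. Since $\|W_l\|_{op}=O(\sqrt N)$, each $y_l$ moves by $O(1)$. So only $o(N)$ of its coordinates change sign, uniformly over the ball. The backward recursion is $g_{l-1}=g_l+\delta_l\sqrt{2h}\,\phi'(y_{l-1})\odot\tilde g_l$. Backward induction and Cauchy–Schwarz show that each $g_l$ moves by $o(\sqrt N)$. The weight gradients of $f$ therefore move by $o(1)$, and $f$ is within $o(1)$ of its linearization on the ball.

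A fixed number of steps stays in a large enough ball with probability arbitrarily close to one. The limiting iteration is thus the Euler scheme of (2), with $\mathbb E_{\delta'}$ replaced by a new sample at each step. This is a finite-dimensional affine recursion with bounded i.i.d. coefficients. Its martingale part up to time $t$ has variance $O(\eta)$, and Gronwall's inequality concludes. ∎

### A1.2 Proof of Lemma 1

Without SD, $\tau=1$. In the other cases, $p_l\asymp(l/L)^\gamma$ and $V_l\asymp((l-1)/L)^\beta$ on a fixed initial fraction of the layers. The pair $(\gamma,\beta)$ equals $(0,2)$, $(0,1)$ and $(\gamma,\gamma+1)$ respectively. The remaining layers contribute at most $e^{-cR}$ to $\tau(R)$.

On the initial layers, the exponential in (3) cuts off the sum at $l\asymp J:=LR^{-1/\beta}\ge1$. Hence $\tau(R)\asymp(J/L)^{2\gamma+1}=R^{-(2\gamma+1)/\beta}$. ∎

### A1.3 Proof of Theorem 1

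We first estimate derivatives of the kernels near $u=1$. Let $D_l=\#\{j<l:\delta_j\ne\delta'_j\}$. For $R\ge2$, put

$$
e_l=\tfrac1R+hD_l,\qquad M_i=h\sum_l\delta_l\delta'_l\,e_l^{3/2-i}.
$$

**Lemma A1 (Derivatives).** *At $u=1-1/R$, for every pair of masks and every $l$,*

$$
\partial_u^6Q+\partial_u^5\Theta\lesssim1+M_6,\qquad\partial_u^6Q_l\gtrsim h\sum_{j\le l}\delta_j\delta'_j\,e_j^{-9/2}.
$$

*Proof.* We have $c_l=G_l(c_{l-1})$. The map $G_l(y)$ equals $(y+h\kappa(y))/(1+h)$ if both masks keep block $l$, equals $y/\sqrt{1+h}$ if exactly one does, and equals $y$ otherwise.

A step of the first kind multiplies $1-c_{l-1}$ by a factor in $[(1+h)^{-1},1]$. A step of the second kind multiplies it by $(1+h)^{-1/2}$ and adds a number in $[h/4,h/2]$. Hence $1-c_{l-1}\asymp e_l$. Moreover $G_l'\in[(1+h)^{-1},1]$, so $\partial_uc_l\in[1/e,1]$.

Let $X=(1+M_6)^{1/5}$. Since $M_1\le2$, Hölder's inequality gives $M_i\lesssim X^{i-1}$ for $1\le i\le6$. We claim that $\max_l\partial_u^jc_l\lesssim X^{j-1}$ for $1\le j\le6$. Assume this for orders below $j$, where $j\ge2$. Faà di Bruno's formula gives

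$$
\partial_u^jc_l\le\partial_u^jc_{l-1}+Ch\delta_l\delta'_l\sum_{i=2}^je_l^{3/2-i}X^{j-i}.
$$

Summing over $l$ gives the bound $C\sum_iM_iX^{j-i}\lesssim X^{j-1}$, as claimed.

Next, $a_l=\Lambda_l/\sqrt{q_lq'_l}$ satisfies $a_l=G_l'(c_{l-1})\,a_{l-1}+\frac{h\delta_l\delta'_l}{1+h}\kappa(c_{l-1})$, so $a_l\le2$. We claim that $\max_l\partial_u^ja_l\lesssim X^j$ for $j\le5$. Assuming this for lower orders, the formulas of Leibniz and Faà di Bruno give

$$
\partial_u^ja_l\le\partial_u^ja_{l-1}+Ch\delta_l\delta'_l\sum_{i=1}^je_l^{1/2-i}X^{j-i}.
$$

Summing gives the bound $1+C\sum_iM_{i+1}X^{j-i}\lesssim X^j$. The two claims prove the upper bound.

For the lower bound, all terms of Faà di Bruno's formula are nonnegative. Keeping two of them gives $\partial_u^6c_l\ge(1+h)^{-1}\partial_u^6c_{l-1}+c\,h\delta_l\delta'_le_l^{-9/2}$, which we iterate. ∎

Call $w:(0,\infty)\to(0,\infty)$ an *envelope* of the mode if:

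- $w$ is nonincreasing, and constant on $[L,\infty)$;
- $R^4w(R)$ is nondecreasing;
- $\tau(R)\lesssim w(R)$ for $0<R\le L$.

Since $\tau(1)\gtrsim1$, an envelope satisfies $w(R)\gtrsim R^{-4}$ for $R\ge1$.

**Lemma A2 (Operator bounds).** *Let $w$ be an envelope of a monotone mode. For $R\ge1$, $k\ge1$ and fixed $a\ge0$,*

$$
\Big\|\sum_{R\le r<2R}Q^{[r]}\Big\|\lesssim R^{-3/2}w(R),\qquad\Big\|\sum_{R\le r<2R}\Theta^{[r]}\Big\|\lesssim R^{-1/2}w(R), \tag{A4}
$$

$$
\|T_k\|\lesssim k^{-d-1}w(k^2),\qquad\Big\|\sum_r(1+r)^{-a}\lambda_k(r)Q^{[r]}\Big\|\lesssim k^{-2a-d-3}w(k^2). \tag{A5}
$$

*Proof.* We first show that, for $0<R\le L$ and every $l$,

$$
hp_le^{-RV_l}\lesssim\tau(R). \tag{A6}
$$

For a nonincreasing mode, $p_1\ge b$, so the left side is at most $hp_1\le\tau(R)/b$. For a nondecreasing mode,

$$
\tau(R)\ge hp_le^{-RV_l}\sum_{j\ge l}p_j\exp\Big(-\sum_{l\le i<j}p_i\Big).
$$

The last sum is at least $1-\exp(-\sum_{j\ge l}p_j)\ge1-e^{-b}$, because $p_L\ge b$. This proves (A6).

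Fix $s>0$. The kernel $E_l=e^{-shD_l}$ is a tensor product over the layers $j<l$. Each factor is a positive semidefinite operator of rank at most two. Its two eigenvalues have sum $1$ and product $p_j(1-p_j)(1-e^{-2sh})$, and the larger one is at most one minus this product. Thus

$$
\|E_l\|\le\exp\big(-\tfrac12(s\wedge L)V_l\big).
$$

Now $\delta_l\delta'_l\preceq2p_l^2+2(\delta_l-p_l)(\delta'_l-p_l)$. The operators with kernels $(\delta_l-p_l)(\delta'_l-p_l)E_l$ have mutually orthogonal ranges, which consist of martingale differences at step $l$. Their norms are $p_l(1-p_l)\|E_l\|$. With (A6), this gives

$$
\Big\|h\sum_l\delta_l\delta'_lE_l\Big\|\le2h\sum_lp_l^2\|E_l\|+2h\max_lp_l\|E_l\|\lesssim\tau\big(\tfrac12(s\wedge L)\big)\lesssim w(s).
$$

We use the identity $(1+y)^{-9/2}=\Gamma(9/2)^{-1}\int_0^\infty z^{7/2}e^{-z-zy}dz$ with $y=RhD_l$. Since $w(zR)\le\max(1,z^{-4})w(R)$, it yields

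$$
\|M_6\|\lesssim R^{9/2}\int_0^\infty z^{7/2}e^{-z}w(zR)\,dz\lesssim R^{9/2}w(R).
$$

Let $R\ge12$. Entrywise, the two sums in (A4) are at most $CR^{-6}\partial_u^6Q$ and $CR^{-5}\partial_u^5\Theta$, evaluated at $u=1-1/R$. For kernels with nonnegative entries, entrywise domination implies domination of operator norms. Lemma A1 then gives (A4). For $R<12$, (A4) follows from boundedness of the kernels.

Finally, sum (A4) over dyadic $R$, using (A3) and $w(R)\le\max(1,k^2/R)^4\,w(k^2)$. This gives (A5). ∎

*Proof of Theorem 1.* The function $w(R)=(R\wedge L)^{-\theta}$ is an envelope, so (A5) gives the upper bounds.

For the lower bounds, let $l_0$ be the first index with $\sum_{l\le l_0}p_l^2\ge\frac12\sum_lp_l^2$. Since $V_l$ is nondecreasing, the layers $l\le l_0$ carry at least half of $\tau(R)$ for every $R$. Also $h\sum_{l>l_0}p_l^2\ge b^2/2-h\gtrsim1$. For two independent masks,

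$$
\mathbb E\,e^{-RhD_l}=\prod_{j<l}\big(1-2p_j(1-p_j)(1-e^{-Rh})\big)\ge e^{-4(R\wedge L)V_l}.
$$

The function $\tau$ is log-convex, so $\tau(4S)\ge\tau(S)^7/\tau(S/2)^6\gtrsim S^{-\theta}$ for $1\le S\le L$.

Put $\pi_r=\langle\mathbf 1,Q_{l_0}^{[r]}\mathbf 1\rangle$. We average the lower bound of Lemma A1 over both masks and use $(1+y)^{-9/2}\gtrsim e^{-y}$. For $R\ge2$ this gives

$$
\sum_rr^6e^{-r/R}\pi_r\gtrsim R^{9/2}\,\tau\big(4(R\wedge L)\big)\gtrsim R^{9/2}w(R).
$$

By (A4), the terms with $r\notin[\epsilon R,R/\epsilon]$ contribute at most $C\sqrt\epsilon\,R^{9/2}w(R)$. Fix a small enough $\epsilon$ and take $R=k^2/\epsilon$. We obtain

$$
\sum_{k^2\le r\le Ck^2}\pi_r\gtrsim k^{-3}w(k^2).
$$

It remains to handle parity. Entrywise, $Q^{[r]}\ge Q_{l_0}^{[r]}$, and the quadratic terms of (A1) give

$$
Q^{[r+1]}\ge\frac{\kappa_2}e\Big(h\sum_{l>l_0}\delta_l\delta'_l\Big)Q_{l_0}^{[r]}.
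$$

The two factors depend on disjoint sets of layers. So both $\langle\mathbf 1,Q^{[r]}\mathbf 1\rangle$ and $\langle\mathbf 1,Q^{[r+1]}\mathbf 1\rangle$ are $\gtrsim\pi_r$. One of $r$ and $r+1$ has the parity of $k$. Hence (A3) gives $\langle\mathbf 1,C_k\mathbf 1\rangle\gtrsim k^{-d-3}w(k^2)$. Applying (A2) to the same terms gives $\langle\mathbf 1,T_k\mathbf 1\rangle\gtrsim k^{-d-1}w(k^2)$. ∎

### A1.4 Functions that barely depend on the mask

The next lemma holds for arbitrary modes. It shows that all subnetworks can represent nearly the same function at once. We use it both to fit the target and to limit what any mode can achieve.

**Lemma A3 (Telescoping).**

*(i) Let $k\ge2$ be even and $1\le l\le L$. There are $\psi\in L^2(\mu)$ and $\nu\gtrsim(L/l)\,k^{-d-3}(k^2\wedge L)^{-2}$ such that*

$$
C_k\succeq\nu\,\psi^{\otimes2},\qquad T_k\succeq k^2\nu\,\psi^{\otimes2},\qquad\|\psi-\mathbf 1\|\le\exp\Big(-c\,(k^2\wedge L)\,h\sum_{j\le l}p_j\Big).
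$$

*(ii) Let $k\ge0$, and let $s\in[2,L]$ be an even integer. There is $\psi\in L^2(\mu)$ such that*

$$
T_k\succeq c\,s^{-9/2}(k^2+s)^{-(d+5)/2}\,\psi^{\otimes2},\qquad\|\psi-\mathbf 1\|\le3e^{-cs}.
$$

*Proof.* Let $r\ge2$ be even. Wherever the active blocks are, we have the geometric sum

$$
\sum_{j\le l}\chi_{j,r}=\frac{1-\omega_r^{|\delta|_l}}{1-\omega_r}.
$$

Also $h/(1-\omega_r)\ge1/(r\wedge L)$. Keep only $u^r$ from $(Q_{j-1})^r$ in (A1), and apply Cauchy–Schwarz in $j$:

$$
Q_l^{[r]}\succeq\kappa_rh\sum_{j\le l}\chi_{j,r}^{\otimes2}\succeq\frac Ll\,\frac{\kappa_r}{(r\wedge L)^2}\,\big(1-\omega_r^{|\delta|_l}\big)^{\otimes2}. \tag{A7}
$$

Since $1-\omega_r^2\gtrsim(r\wedge L)h$, we also have

$$
\mathbb E\,\omega_r^{2|\delta|_l}=\prod_{j\le l}\big(1-p_j(1-\omega_r^2)\big)\le\exp\Big(-c\,(r\wedge L)\,h\sum_{j\le l}p_j\Big). \tag{A8}
$$

Multiply (A7) by $\lambda_k(r)$ and sum over even $r\in[k^2,2k^2]$. An average of kernels $\psi_r^{\otimes2}$ dominates $\psi^{\otimes2}$, where $\psi$ is the average of the $\psi_r$. Together with (A2), (A3) and (A8), this proves (i). The same argument with $l=L$ and $r\in[R,2R]$, where $R=k^2+s$, proves (ii) for even $k$.

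For odd $k$, let $r\in[R,2R]$ be even. Keep only $u^{s-1}\cdot Q_{j-1}^{[r]}u^r$ from $(Q_{j-1})^s$ in (A1). Then (A7) and Cauchy–Schwarz give

$$
Q^{[r+s-1]}\succeq\kappa_s\kappa_rr^{-2}\Big(h\sum_{0\le i<|\delta|_L}\omega_s^i(1-\omega_r^i)\Big)^{\otimes2}.
$$

We have $\omega_r\le\omega_s$ and $\omega_s\ge e^{-1/2}$. So the full series $J=h\sum_{i\ge0}\omega_s^i(1-\omega_r^i)$ satisfies $J\ge h\omega_s/(1-\omega_s^2)\gtrsim1/s$. The omitted tail is at most $h\omega_s^{|\delta|_L}/(1-\omega_s)\le3J\omega_s^{|\delta|_L}$.

Thus $Q^{[r+s-1]}\succeq c\,s^{-9/2}r^{-9/2}\psi_r^{\otimes2}$, where $\|\psi_r-\mathbf 1\|\le3e^{-cs}$ by (A8). The exponent $r+s-1$ is odd and lies in $[R,3R]$. Summing over $r$ as before proves (ii). ∎

### A1.5 From the sample to the population

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$ on $\mathbb S^d\times\operatorname{supp}\mu$. Let $S:\mathcal H\to L^2(\rho\otimes\mu)$ be the inclusion, and let $S_x:\mathcal H\to L^2(\mu)$ be evaluation at $x$. Define

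$$
T=SS^*,\qquad\Sigma=S^*S,\qquad\hat\Sigma=\frac1n\sum_iS_{x_i}^*S_{x_i},\qquad\hat S^*F=\frac1n\sum_iS_{x_i}^*F(x_i;\cdot).
$$

Set $\mathcal A_tF=\int_0^te^{-s\hat\Sigma}ds\;\hat S^*F$. The solution of (2) is

$$
f_t=f_0+\mathcal A_t(f^*-f_0)+\mathcal A_t\xi, \tag{A9}
$$

where $\xi(x_i;\cdot)=\xi_i\mathbf 1$. Finally, let $\mathcal D(t)=\sum_km_k\min(1,t\|T_k\|)$.

**Lemma A4 (Sampling error).** *For $t_1\ge1$, let $\Omega$ be the event $\Sigma\preceq2\hat\Sigma+1/t_1$. Then $\mathbb P(\Omega^c)\lesssim t_1e^{-cn/\mathcal D(t_1)}$. For $t\le t_1$ and any $F$ independent of the sample,*

$$
\mathbb E\big[1_\Omega\|\mathcal A_tF-(I-e^{-tT})F\|^2\big]\lesssim\frac{\mathcal D(t)}n\,\mathbb E\|F\|^2,\qquad\mathbb E\big[1_\Omega\|\mathcal A_t\xi\|^2\big]\lesssim\frac{\mathcal D(t)}n.
$$

*Proof.* Write $\Sigma_t=\Sigma+1/t$. By (4) and the addition formula $\sum_jY_{kj}(x)^2=m_k$,

$$
S_x\Sigma_t^{-1}S_x^*=\sum_km_k\,T_k(T_k+1/t)^{-1}\preceq\mathcal D(t)\,I. \tag{A10}
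$$

We use the following inequality [Tropp, 2015, Theorem 7.7.1]. Let $X_i\preceq I$ be independent, centred and symmetric, with $\sum_i\mathbb EX_i^2\preceq V$. Then for $a\ge\|V\|^{1/2}+1/3$,

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>a\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{a^2/2}{\|V\|+a/3}\Big).
$$

The bound does not involve the dimension, so it extends to $\mathcal H$ by finite-rank projection.

Let $Z_i=\Sigma_{t_1}^{-1/2}S_{x_i}^*S_{x_i}\Sigma_{t_1}^{-1/2}$. We have $\|Z_i\|\le\mathcal D(t_1)$ and $\operatorname{tr}\mathbb EZ_i\lesssim t_1$. Also $c\le\|\mathbb EZ_i\|\le1$, since $\|T_1\|\ge1/(d+1)$. Taking $X_i=\mathbb EZ_i-Z_i$, $V=n\mathcal D(t_1)\mathbb EZ_1$ and $a=n/2$ gives the bound on $\mathbb P(\Omega^c)$. That bound is trivial when the condition on $a$ fails.

By conditioning, we may take $F$ deterministic. Independence of the inputs and (A10) give, for any fixed $G$,

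$$
\mathbb E\|\Sigma_t^{-1/2}(\hat S^*-S^*)G\|_{\mathcal H}^2\le\frac{\mathcal D(t)}n\|G\|^2,\qquad\mathbb E\|\Sigma_t^{-1/2}\hat S^*\xi\|^2_{\mathcal H}\le\frac{\sigma^2\mathcal D(t)}n. \tag{A11}
$$

On $\Omega$ we have $\Sigma_t\preceq2(\hat\Sigma+1/t)$. Spectral calculus then gives, for $0<s\le t$,

$$
\|Se^{-s\hat\Sigma}\Sigma_t^{1/2}\|\le\frac4s,\qquad\Big\|S\int_0^te^{-s\hat\Sigma}ds\;\Sigma_t^{1/2}\Big\|\le4. \tag{A12}
$$

This proves the bound for $\xi$.

Let $F_s=e^{-sT}F$. The difference $g_t=\mathcal A_tF-(F-F_t)$ lies in $\mathcal H$ and solves $\dot g_t=-\hat\Sigma g_t+(\hat S^*-S^*)F_t$, with $g_0=0$. Hence

$$
g_t=\int_0^te^{-s\hat\Sigma}ds\,(\hat S^*-S^*)F_t+\int_0^te^{-(t-s)\hat\Sigma}(\hat S^*-S^*)(F_s-F_t)\,ds.
$$

For $y\ge0$ we have $0\le e^{-sy}-e^{-ty}\le(t-s)/t$, so $\|F_s-F_t\|\le\frac{t-s}t\|F\|$. By (A11), (A12) and Minkowski's inequality, each of the two terms has root mean square norm on $\Omega$ at most $4\|F\|\sqrt{\mathcal D(t)/n}$. ∎

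### A1.6 Proof of the upper bounds in Theorems 2 and 3

We use the notation (5). Note that $t_*=K^{d+1}R_*^\theta$ and $K\ge n^{1/(d+7)}$.

**Lemma A5.** *Let $\theta\in[0,2]$ and $L\ge(\log n)^2$. If a monotone mode has the envelope $w(R)=R_*^{-\theta}\max(1,R_*/R)^4$, then $\mathcal D(t_*)\lesssim K^d$ and $\mathcal R_{\boldsymbol p}(t_*)\lesssim K^d/n$.*

*Proof.* By (A5),

$$
\mathcal D(t_*)\lesssim K^d+t_*R_*^{-\theta}\sum_{k>K}k^{-2}\lesssim K^d.
$$

Apply Lemma A4 to (A9), with $t=t_1=t_*$ and $F=f^*-f_0$. Given the inputs, the expected value of $\|f_{t_*}-f^*\|^2$ is always $O(t_*^2)$. Since $\mathbb P(\Omega^c)\lesssim ne^{-cK^3}$, the event $\Omega^c$ contributes a negligible amount. In particular $\mathbb E\|f_{t_*}-f^*\|^2\lesssim1$, which gives the $O(1/M)$ bound of Section 7.

Let $v_k=e^{-t_*T_k}\mathbf 1$, and let $f_k^*$ be the degree $k$ component of $f^*$. Averaging over masks, we obtain

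$$
\mathcal R_{\boldsymbol p}(t_*)\lesssim\frac{K^d}n+\sum_k\|f_k^*\|^2\|v_k\|^2+\sum_km_k\langle v_k,C_kv_k\rangle.
$$

*The target.* If $T_k\succeq\nu\psi^{\otimes2}$, then $\nu\|e^{-tT_k}\psi\|^2\le\|T_ke^{-2tT_k}\|\le1/t$. Apply Lemma A3(ii), with $s$ the largest even integer not exceeding $(\log n)^2$. Since $f^*\in H^{(d+5)/2}$, the first sum is

$$
\lesssim(\log n)^C/t_*+e^{-c(\log n)^2}\lesssim K^{d-2}/t_*=K^d/n.
$$

*The initial function.* By (A5), the terms $k>K$ of the second sum contribute $\lesssim K^{-3}R_*^{-\theta}=K^d/n$.

For $k\le K$, put $\beta_r=\lambda_k(r)\langle v_k,Q^{[r]}v_k\rangle\ge0$, so that $\langle v_k,C_kv_k\rangle=\sum_r\beta_r$. By (A2),

$$
\sum_r(1+r)\beta_r\le\langle v_k,T_kv_k\rangle\le1/t_*.
$$

This handles $k=0$. For $1\le k\le K$ we have $w(k^2)\le R_*^{-\theta}(K/k)^8$, so (A5) gives

$$
\sum_r(1+r)^{-a}\beta_r\lesssim k^{-2a-2}(K/k)^{d+9}/t_*.
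$$

Take $a=2d+17$, and combine the last two displays by Hölder's inequality with weights $\frac a{a+1}$ and $\frac1{a+1}$. This yields $\sum_r\beta_r\lesssim k^{-2}(K/k)^{1/2}/t_*$. Multiply by $m_k$ and sum over $k\le K$. Because $d\ge3$, the total is $\lesssim K^{d-2}/t_*=K^d/n$. ∎

A mode of order $\theta$ has this envelope, since $R^{-\theta}\le w(R)$ for all $R>0$. This proves the upper bounds of Theorem 2, including the case without SD.

For the mode (7), which is monotone, we verify the envelope with $\theta=2$ term by term. Every layer with $l/L\ge\zeta$ has $p_l=1$, so $\zeta\ge1-b$. If $\Delta_l\ge\zeta/4$, then $p_l^2\lesssim R_*^{-2}$.

If $\Delta_l<\zeta/4$, consider the indices $j$ with $2\Delta_l\le\zeta-j/L\le3\Delta_l$. They satisfy $1\le j<l$ and $p_l/9\le p_j\le1/4$. There are at least $L\Delta_l/2$ of them, because $L\Delta_l\ge\sqrt L$. Hence $V_l\gtrsim p_l\Delta_l=1/(R_*\Delta_l)$, and

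$$
p_l^2e^{-RV_l}\lesssim p_l^2(RV_l)^{-4}\lesssim R_*^2/R^4.
$$

Averaging over $l$ gives $\tau\lesssim w$. This proves part 2 of Theorem 3. ∎

### A1.7 Proof of the lower bounds in Theorems 2 and 3

In each case below, $K$ is defined by (5) with the indicated value of $\theta$. We have $R_*\ge(\log n)^2$. Fix a harmonic $Y=Y_{kj}$ of even degree $k\in[K,2K]$. There are $\asymp K^d$ such harmonics, and each satisfies $k^{-d-3}(k^2\wedge L)^{-\theta}\asymp1/n$.

By the definition of $\mathcal A_t$, there are $a_i\in L^2(\mu)$, depending on the sample only through the inputs, such that $\|a_i\|\lesssim t$ and

$$
\langle Y\otimes\mathbf 1,\mathcal A_tF\rangle=\frac1n\sum_i\langle a_i,F(x_i;\cdot)\rangle.
$$

Put $\alpha=\frac1n\sum_iY(x_i)a_i$. Then $\langle\alpha,v\rangle=\langle Y\otimes\mathbf 1,\mathcal A_t(Y\otimes v)\rangle$ for every $v\in L^2(\mu)$.

Let $B$ be the event $\frac1n\sum_iY(x_i)^2\le2$. By Markov's inequality, $\mathbb P(B)\ge1/2$. On $B$, Cauchy–Schwarz gives $\|\alpha\|\lesssim t$ and $\langle\alpha,\mathbf 1\rangle^2\le\frac2n\sum_i\langle a_i,\mathbf 1\rangle^2$.

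The harmonic coefficients of $f_0$ are independent Gaussian vectors in $L^2(\mu)$. The coefficient of $Y$ has covariance $C_k$. By (A9), it enters $\langle Y,\bar f_t\rangle$ through its inner product with $\mathbf 1-\alpha$. Keeping only this coefficient and the label noise, we obtain on $B$

$$
\operatorname{Var}\big(\langle Y,\bar f_t\rangle\mid x_1,\dots,x_n\big)\ge\frac{\sigma^2}{2n}\langle\alpha,\mathbf 1\rangle^2+\langle\mathbf 1-\alpha,C_k(\mathbf 1-\alpha)\rangle. \tag{A13}
$$

Suppose that the right side is $\gtrsim1/n$ on $B$, outside an event of probability $o(1)$. Summing over $Y$ with Bessel's inequality then gives $\mathcal R_{\boldsymbol p}(t)\gtrsim K^d/n=\varepsilon_\theta$. All the $o(1)$ terms below are uniform in $Y$, $L$ and $t$.

**Without SD ($\theta=0$).** Here $L^2(\mu)=\mathbb R$, and $C_k\asymp1/n$ by Theorem 1. The right side of (A13) is $\gtrsim(\alpha^2+(1-\alpha)^2)/n\ge1/(2n)$, for every $t\ge0$.

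**Theorem 3, part 1 ($\theta=2$).** Lemma A3(i) with $l=L$ gives $C_k\succeq(c/n)\psi^{\otimes2}$, with $\|\psi-\mathbf 1\|\le e^{-c(\log n)^2}$. Since $\|\alpha\|\lesssim n^A$ on $B$,

$$
\langle\mathbf 1-\alpha,\psi\rangle=1-\langle\alpha,\mathbf 1\rangle+o(1).
$$

So one of the two terms of (A13) is $\gtrsim1/n$.

**Theorem 3, part 3 ($\theta=1$).** Use Lemma A3(i) with $l=\lceil L(\log n)^2/R_*\rceil\le L$. Since all $p_j\ge p_{\min}$, we again have $\|\psi-\mathbf 1\|\le e^{-c(\log n)^2}$, now with $\nu\gtrsim1/(n(\log n)^2)$. The previous argument applies and loses this factor of $(\log n)^2$.

**Theorem 2 ($1/2\le\theta<2$).** Let $t_1=K^{d+1}R_*^2\log n\ge t_*$. The function $\mathcal D(t)/t$ is nonincreasing, so Lemma A5 gives

$$
\frac{\mathcal D(t_1)}n\lesssim\frac{t_1}{t_*}\,\frac{K^d}n=\frac{R_*^{2-2\theta}\log n}{K^3}\le\frac{\log n}K.
$$

The event $\Omega$ of Lemma A4 therefore has probability $1-o(1)$.

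*Case $t\le t_1$.* For each fixed unit vector $v$, Lemma A4 and Markov's inequality give, with probability $1-o(1)$,

$$
\langle\alpha,v\rangle=\langle\mathbf 1,(I-e^{-tT_k})v\rangle+o(1). \tag{A14}
$$

Let $v_0=C_k\mathbf 1/\|C_k\mathbf 1\|$. Theorem 1 gives $\langle\mathbf 1,v_0\rangle\ge c_0$ for a constant $c_0>0$. By Cauchy–Schwarz and Theorem 1,

$$
C_k\succeq\frac{(C_k\mathbf 1)^{\otimes2}}{\langle\mathbf 1,C_k\mathbf 1\rangle}\succeq\langle\mathbf 1,C_k\mathbf 1\rangle\,v_0^{\otimes2}\succeq\frac cn\,v_0^{\otimes2}.
$$

If $t\|T_k\|\le c_0/2$, then (A14) gives $\langle\mathbf 1-\alpha,v_0\rangle\ge c_0/2-o(1)$. The second term of (A13) is then $\gtrsim1/n$.

If $t\|T_k\|>c_0/2$, then concavity of $y\mapsto1-e^{-ty}$ and Theorem 1 give

$$
\langle\mathbf 1,(I-e^{-tT_k})\mathbf 1\rangle\ge\frac{\langle\mathbf 1,T_k\mathbf 1\rangle}{\|T_k\|}\big(1-e^{-t\|T_k\|}\big)\gtrsim1.
$$

By (A14) with $v=\mathbf 1$, the first term of (A13) is then $\gtrsim1/n$.

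*Case $t_1<t\le n^A$.* Take $\psi$ from Lemma A3(i) with $l=L$, and let $g=Y\otimes\psi$. The bound on $T_k$ in that lemma shows that $g\in\mathcal H$, with $\|g\|_{\mathcal H}^2\lesssim K^{d+1}R_*^2=t_1/\log n$. We have $\mathcal A_tg=g-e^{-t\hat\Sigma}g$. On $\Omega$,

$$
\|Se^{-t\hat\Sigma}g\|^2\le\big\langle g,(2\hat\Sigma+1/t_1)e^{-2t\hat\Sigma}g\big\rangle_{\mathcal H}\le\frac{2\|g\|_{\mathcal H}^2}{t_1}=o(1).
$$

Thus $\langle\alpha,\psi\rangle=1+o(1)$. On $B$ we also have $|\langle\alpha,\mathbf 1-\psi\rangle|\lesssim n^Ae^{-c(\log n)^2}=o(1)$. Hence $\langle\alpha,\mathbf 1\rangle=1+o(1)$, and the first term of (A13) is $\gtrsim1/n$.

This completes the proofs of Theorems 2 and 3. ∎
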